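# A Short Proof of the Task-wise Equilibrium Bound for Repeated Audit Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Blocki, Christin, Datta and Sinha give an audit strategy for an organization facing a near-rational employee. Their main theorem says that the employee gains nothing by deviating and that the organization gains at most an explicit amount $\epsilon_{\mathcal A,k}$. Their proof compares audit strategies at each fixed number of tasks. We prove this task-wise statement, with the same assumptions and the same constant, from one identity and one chain of inequalities. The original argument's intermediate optimization problems and case analysis are not needed. The theorem as printed also covers deviations that lead the employee to change her number of tasks, and we show that in that generality it is false. A modified strategy does achieve $\epsilon_{\mathcal A,k}$ against such deviations, provided that deterrence can be guaranteed at every number of tasks and the employee breaks ties toward a designated number.

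## 1 Introduction

An organization that audits its employees must decide how much to inspect and how hard to punish. Blocki et al. [1] study this decision as a repeated game between the organization (the defender) and an employee (the adversary). The defender knows only approximately what a violation is worth to the adversary, and does not know what the adversary does when she makes a mistake. The main result of [1], Theorem 1 there, is that a cautious audit strategy and the best response to it form an *asymmetric subgame perfect equilibrium*. The defender's slack $\epsilon_{\mathcal A,k}$ has one term for each kind of ignorance.

The proof in [1, Appendix B] passes through two better-informed defenders. One knows the adversary's incentives, and the other also knows the distribution of her mistakes. The proof compares their optimal actions in four cases, according to which of the actions deter, and then combines the comparisons by a triangle inequality.

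Our main contribution is a direct proof (Section 4). We show that the value computed by the cautious defender is a lower bound on what her action earns, and is within $\epsilon_{\mathcal A,k}$ of an upper bound on what any action earns. Each claim concerns a single action, so there are no pairs of cases to examine. The proof invokes no outside result.

The scope of the theorem needs care. The defender commits to an audit action for every number of tasks that the adversary might perform. The proof in [1] holds this number fixed when it compares two commitments, and then takes the worst case over all numbers. We call the resulting guarantee *task-wise*, and we prove it in full. When only one number of tasks is allowed, it is exactly the printed theorem. Otherwise the printed equilibrium definition demands more, because the adversary may answer a new commitment with a new number of tasks. We give a counterexample to that stronger statement (Section 5) and identify an extra term that makes it true. We also recover the original constant with a modified strategy, assuming that deterrence can always be guaranteed and that ties are broken toward a designated number of tasks.

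Section 6 discusses related work, and Appendix A contains all proofs.

## 2 Overview

Consider a hospital auditing a nurse who accesses a given number of records. The hospital takes two precautions. It uses only audit levels at which it can predict whether the nurse intends to violate policy. It also assumes that whenever she makes a mistake, every access is a violation. Let $M$ be the best utility the hospital computes under these precautions.

The hospital actually earns at least $M$, since its prediction is correct and its treatment of mistakes is pessimistic. Now take any other audit level. Treating mistakes pessimistically understates its utility by at most the mistake probability times the largest loss. The understated utility exceeds $M$ by at most the price of avoiding unpredictable audit levels. These two quantities add up to $\epsilon_{\mathcal A,k}$.

If the nurse chooses how many records to access, the hospital has another option. It can threaten heavy punishment at large workloads. The nurse then picks a small workload, and the threat costs nothing because it is never carried out. Optimizing each workload separately misses this option, which is the source of our counterexample.

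## 3 Model

We recall the game $\mathcal G_{\mathcal A,k}$ of [1], for one adversary $\mathcal A$ and one type of violation $k$. It is repeated indefinitely with fixed parameters.

**Actions:** The possible task counts are $a\in\{u_k,\dots,U_k\}$, where $u_k\ge1$. An *audit point* $x=(P,\alpha)\in[0,P_f]\times[0,1]$ consists of a punishment rate and a fraction of tasks to inspect. Let $X_a$ be the set of points that are feasible, within budget, at count $a$. In each round the defender announces a *commitment* $f$, with $f(a)\in X_a$ for all $a$. The adversary then picks a count $a$ and an intended number of violations $v\in\{0,\dots,a\}$, and the point $f(a)$ is played.

With probability $\epsilon_{th}$ the adversary makes a mistake, and $v$ is replaced by a draw $\mathbf w\in\{0,\dots,a\}$ from an unknown distribution $D_0^t$. This distribution may depend on the round $t$ and on $a$, but not on past play.

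**Adversary utility:** The expected punishment per violation is
$$\pi(x)=P\big(\nu(\alpha)+p(1-\nu(\alpha))\big).$$
Here $\nu(\alpha)$ is the probability of internal detection, and $p$ is the probability that a missed violation is detected externally. With personal benefit $I$ per violation, the adversary values the choice $(a,v)$ at $v\,(I-\pi(f(a)))$. As in [1], her mistakes do not enter this valuation.

Her best response is as follows. At count $a$ and point $x$ she intends $v(a,x)=0$ violations if $\pi(x)>I$, and $v(a,x)=a$ if $\pi(x)<I$. At equality she takes one of these two values. She selects a count $a(f)$ that maximizes her resulting utility. Ties are broken by any fixed rule unless we specify one.

**Defender utility:** With $v$ violations among $a$ tasks, the defender's expected utility in the round is $-c(a,x)-L(v,a,\alpha)$. The term $c(a,x)=C(\alpha a)+e(P)$ is the cost of inspection and punishment. The term $L$ is the expected loss from violations, written $\sum_{j<m}\delta_{\mathcal D}^jE(r(\mathbf O^t,j))[v,a,\alpha]$ in [1]. We assume
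$$0\le L(v,a,\alpha)\le L(a,a,\alpha)\le\Lambda:=\max_{\alpha'\in[0,1]}L(U_k,U_k,\alpha').\tag{1}$$
This is the monotonicity of losses used in the last step of the proof in [1]. It holds, for example, for their linear loss $L=v\big(R_{int}\nu(\alpha)+R_{ext}\,p(1-\nu(\alpha))\big)$. The defender's true expected utility in round $t$ is
$$W_t(a,x)=-c(a,x)-(1-\epsilon_{th})L(v(a,x),a,\alpha)-\epsilon_{th}E\,L(\mathbf w,a,\alpha).\tag{2}$$

**Regions:** The defender has an estimate $\hat I$ with $|\hat I-I|<\delta I$. She divides $X_a$ into the reduced deterred and non-deterred regions
$$R_D(a)=\{x\in X_a:\pi(x)\ge\hat I+\delta I\},\qquad R_{ND}(a)=\{x\in X_a:\pi(x)\le\hat I-\delta I\},$$
and the remaining region of uncertainty $B(a)$. Put $v_D=0$ and $v_{ND}=a$. Since $\pi>I$ on $R_D(a)$ and $\pi<I$ on $R_{ND}(a)$, for each label $\rho\in\{D,ND\}$ we have
$$x\in R_\rho(a)\ \Longrightarrow\ v(a,x)=v_\rho.\tag{3}$$
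Any other treatment of boundary points that preserves (3) works equally well. For instance, one may allow $|\hat I-I|\le\delta I$ and define the regions by strict inequalities.

## 4 Equilibrium

We first state the equilibrium conditions (Section 4.1), and then the strategy and its guarantee (Section 4.2).

### 4.1 Equilibrium Concepts

The *value* of a move to a player is her expected utility in the current round plus her discounted expected continuation utility. All later moves, including any reply in the same round, follow the given strategy profile.

**Definition 1** ([1]). *A profile is an $(\epsilon_1,\epsilon_2)$-SPE if, at every history, changing the current move raises its value by at most $\epsilon_1$ when the defender moves, and by at most $\epsilon_2$ when the adversary moves.*

The next definition names the comparison made in the proof in [1].

**Definition 2.** *A profile is a task-wise $(\epsilon_1,\epsilon_2)$-SPE if the adversary's condition in Definition 1 holds, and the defender's condition holds for every $a$ when the current task count is held at $a$ on both sides of the comparison.*

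In Definition 2 the number of violations still responds to the defender's deviation, and the adversary may still deviate in both $a$ and $v$. The two definitions coincide when $u_k=U_k$.

### 4.2 Equilibrium in the Audit Game

For $\rho\in\{D,ND\}$, the defender scores a point by the pessimistic utility
$$S_\rho(a,x)=-c(a,x)-(1-\epsilon_{th})L(v_\rho,a,\alpha)-\epsilon_{th}L(a,a,\alpha).\tag{4}$$
With $\sup\emptyset=-\infty$, let
$$M_\rho(a)=\sup_{x\in R_\rho(a)}S_\rho(a,x),\qquad M^+_\rho(a)=\sup_{x\in R_\rho(a)\cup B(a)}S_\rho(a,x),\qquad M(a)=\max_\rho M_\rho(a).$$
These are $U^\rho_{\max}$, $U^{\rho+\delta I}_{\max}$ and $U$ in [1].

The *near-optimal commitment* $f^*$ chooses, for each $a$, a point $f^*(a)$ in some region $R_\rho(a)$ with $S_\rho(a,f^*(a))=M(a)$. As in [1], we assume that such a maximizer exists. In the *near-optimal profile*, the defender announces $f^*$ in every round and the adversary plays her best response to the current commitment.

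The constant of [1] is
$$\epsilon_{\mathcal A,k}=\Delta+\epsilon_{th}\Lambda,\qquad\text{where }\ \Delta=\max_{\rho,a}\big(M^+_\rho(a)-M_\rho(a)\big).$$
Pairs for which $R_\rho(a)\cup B(a)$ is empty are omitted from the maximum. We assume $\Delta<\infty$, since otherwise the defender's bound is vacuous.

**Lemma 1.** *In the model of Section 3, for all $t$, $a$ and $x\in X_a$,*
$$W_t(a,x)-\epsilon_{\mathcal A,k}\ \le\ M(a)\ \le\ W_t(a,f^*(a)).$$

**Theorem 1.** *In the model of Section 3, the near-optimal profile is a task-wise $(\epsilon_{\mathcal A,k},0)$-SPE. It is also an $(\epsilon_{\mathcal A,k}+\Gamma,0)$-SPE, where*
$$\Gamma=\max_aM(a)-M(a(f^*)).$$
*In particular, it is an $(\epsilon_{\mathcal A,k},0)$-SPE when $u_k=U_k$.*

Appendix A gives the proofs. The lemma comes from subtracting (4) from (2), with $\rho$ taken to be the adversary's *true* response at $x$. Everything cancels except the mistake terms, whose difference lies in $[0,\epsilon_{th}\Lambda]$. The theorem follows because a current move has no effect on later rounds.

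## 5 Steering the Number of Tasks

Read with Definition 1, Theorem 1 of [1] asserts that the term $\Gamma$ can always be dropped. This fails even for linear costs and losses.

**Proposition 1.** *There is an instance with task counts $\{1,2\}$ and $\epsilon_{\mathcal A,k}\le0.28$ in which the defender gains at least $0.8$ by deviating from the near-optimal profile, for every mistake distribution.*

The deviation uses a threat to move the adversary to a count that the defender prefers. The same device repairs the strategy. Suppose every $R_D(a)$ is nonempty, and let $a^*$ maximize $M(a)$. Define the *steering commitment* $f^\dagger$ by setting $f^\dagger(a^*)=f^*(a^*)$ and taking any $f^\dagger(a)\in R_D(a)$ for $a\ne a^*$. Like $f^*$, it can be computed without knowing $I$ or $D_0^t$.

**Theorem 2.** *In the model of Section 3, suppose that $R_D(a)\ne\emptyset$ for all $a$, and that the adversary selects $a^*$ whenever it is one of her optimal counts. Then announcing $f^\dagger$ in every round, paired with the adversary's best response, is an $(\epsilon_{\mathcal A,k},0)$-SPE in the sense of Definition 1.*

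The proof is another application of Lemma 1. The first hypothesis holds whenever all the maxima defining $\epsilon_{\mathcal A,k}$ in [1] range over nonempty sets. It cannot simply be removed.

**Proposition 2.** *There is an instance in which deterrence is impossible, and two values of $I$ consistent with the defender's estimate, with the following property. No single commitment, announced in every round and paired with the best response, is an $(\epsilon_{\mathcal A,k},0)$-SPE for both values.*

## 6 Related Work

**Audit games:** The model, the strategy $f^*$, the constant and its division into two error terms are due to Blocki et al. [1]. So is the observation that continuation utilities cancel for history-independent strategies. Their proof is the only earlier one we know. Of the related conference paper [2], which announces the equilibrium result, and of Sinha's thesis [10], we have seen only the abstracts. Later work treats the computation of optimal commitments in a simpler audit model [3], and audits of many agents under worst-case equilibrium selection [4].

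**Optimization under uncertainty:** It is a standard principle that maximizing a uniformly close substitute for an objective gives a nearly optimal point. Our simplification consists in applying a one-sided form of it to both errors at once. Mailath et al. [9] develop the related connection between payoff perturbations and approximate subgame perfection. Mixing a predicted outcome with a worst case goes back at least to Hodges and Lehmann [7]. Kiekintveld et al. [8] study interval uncertainty in security games, and Gan et al. [5] study commitments that are robust to suboptimal followers.

**Threats and commitment:** Inducing a follower's action by committing to penalize the alternatives is a classical device in incentive design; see Ho et al. [6]. Section 5 applies it to the task count.

## 7 Conclusion

The task-wise guarantee of [1] rests on the fact that the pessimistic score lies below the true utility by at most $\epsilon_{th}\Lambda$. When the task count responds to the commitment, the same fact gives a corrected bound for the original strategy. Under the deterrence and tie-breaking hypotheses of Theorem 2, it also gives the original bound for a steering strategy. We leave open the best achievable bound when deterrence cannot be guaranteed.

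## A Proofs

### A.1 The Main Theorem

**Reminder of Lemma 1.** *For all $t$, $a$ and $x\in X_a$, we have $W_t(a,x)-\epsilon_{\mathcal A,k}\le M(a)\le W_t(a,f^*(a))$.*

*Proof.* Let $\rho$ be the label with $v(a,x)=v_\rho$. Subtracting (4) from (2) and using (1) gives
$$W_t(a,x)-S_\rho(a,x)=\epsilon_{th}\big(L(a,a,\alpha)-E\,L(\mathbf w,a,\alpha)\big)\in[0,\epsilon_{th}\Lambda].\tag{5}$$
By (3), $x$ is not in the region with the other label, so $x\in R_\rho(a)\cup B(a)$. Hence
$$W_t(a,x)\le S_\rho(a,x)+\epsilon_{th}\Lambda\le M_\rho^+(a)+\epsilon_{th}\Lambda\le M(a)+\Delta+\epsilon_{th}\Lambda.$$
If $x=f^*(a)$, then by (3) $\rho$ is the label of the region from which $x$ was chosen. So (5) gives $W_t(a,x)\ge S_\rho(a,x)=M(a)$. □

**Reminder of Theorem 1.** *The near-optimal profile is a task-wise $(\epsilon_{\mathcal A,k},0)$-SPE and an $(\epsilon_{\mathcal A,k}+\Gamma,0)$-SPE. It is an $(\epsilon_{\mathcal A,k},0)$-SPE when $u_k=U_k$.*

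*Proof.* Neither the strategies nor the mistake distributions depend on earlier rounds. The continuation utility is therefore the same after every current move, and only the current round matters. The adversary maximizes her utility in that round against every commitment, so she gains nothing by deviating.

By Lemma 1, for any commitment $f$ and any counts $a$ and $b$,
$$W_t(b,f(b))-W_t(a,f^*(a))\le\epsilon_{\mathcal A,k}+M(b)-M(a).\tag{6}$$
Taking $b=a$ gives the task-wise claim. Taking $b=a(f)$ and $a=a(f^*)$ gives the second claim. Finally, $\Gamma=0$ when $u_k=U_k$. □

### A.2 Steering

**Reminder of Proposition 1.** *In some instance with counts $\{1,2\}$, $\epsilon_{\mathcal A,k}\le0.28$ and a deviation from $f^*$ gains at least $0.8$, for every mistake distribution.*

*Proof.* Take the linear loss with $\nu(\alpha)=\alpha$, $p=1/2$, $R_{int}=1$ and $R_{ext}=2$. Then $L(v,a,\alpha)=v$, $\Lambda=2$ and $\pi=P(1+\alpha)/2$. Let the budget allow every inspection level, and set
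$$C(s)=s,\quad e(P)=2P,\quad P_f=3,\quad I=\hat I=1,\quad\delta I=0.01,\quad\epsilon_{th}=0.1.$$
The scores are
$$S_{ND}=-\alpha a-2P-a,\qquad S_D=-\alpha a-2P-0.1a.$$
The first is uniquely maximized at $(0,0)\in R_{ND}(a)$, so $M_{ND}(a)=M^+_{ND}(a)=-a$. On $R_D(a)$ we have $P\ge\pi>1$, so $S_D<-2\le-a$. Thus $f^*(1)=f^*(2)=(0,0)$.

A point of $B(a)$ has $1.98/(1+\alpha)<P<2.02/(1+\alpha)$. Raising $P$ to $2.02/(1+\alpha)<P_f$ moves the point into $R_D(a)$ and lowers $S_D$ by at most $0.08$. Hence $\Delta\le0.08$ and $\epsilon_{\mathcal A,k}\le0.28$.

The unique best response to $f^*$ is $a=v=2$, which leaves the defender at most $-0.9\cdot2=-1.8$. Now consider the commitment
$$f(1)=(0,0),\qquad f(2)=(2.5,0).\tag{7}$$
Since $\pi(f(2))=1.25>I$, the unique best response is $a=v=1$. The defender then receives at least $-1$, a gain of at least $0.8$. □

**Reminder of Theorem 2.** *If every $R_D(a)$ is nonempty and the adversary breaks ties toward $a^*$, then $f^\dagger$ and the best response form an $(\epsilon_{\mathcal A,k},0)$-SPE.*

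*Proof.* As in Theorem 1, only the current round matters and the adversary cannot gain. Under $f^\dagger$, every count $a\ne a^*$ is worth $0$ to her by (3), while $a^*$ is worth at least $0$. So she selects $a^*$, and the defender receives $W_t(a^*,f^*(a^*))$. For a deviation $f$, apply (6) with $a=a^*$ and $b=a(f)$. Since $M(b)\le M(a^*)$, the gain is at most $\epsilon_{\mathcal A,k}$. □

**Reminder of Proposition 2.** *In some instance without deterrence, there are two values of $I$ consistent with the estimate such that no single commitment gives an $(\epsilon_{\mathcal A,k},0)$-SPE for both.*

*Proof.* Modify the instance of Proposition 1 by taking budget $0$, $\hat I=3$, $\delta I=1.5$ and $I\in\{2,4\}$. Then $\alpha=0$ and $\pi=P/2\le1.5$, so $R_{ND}(a)=X_a$. Hence $\Delta=0$ and $\epsilon_{\mathcal A,k}=0.2$. Suppose one commitment works for both values of $I$, and let $P_2$ be its punishment rate at count $2$.

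If $I=4$, then under every commitment count $2$ is worth at least $5$ to the adversary, and count $1$ is worth at most $4$. She always plays $a=v=2$. Lowering $P_2$ to $0$ gains the defender $2P_2$, so $P_2\le0.1$.

If $I=2$, count $2$ is then worth at least $3.9$ and count $1$ at most $2$. So the defender receives at most $-1.8$. Under the commitment (7), count $2$ is worth $1.5$ and count $1$ is worth $2$, so the defender receives at least $-1$. The gain is at least $0.8>\epsilon_{\mathcal A,k}$, a contradiction. □
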